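# What a Trading-based Auction Discloses: Minimal Exposure and a Birthday Law for Exponential Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trading auction for consensus (`TACo`) of Im et al. lets $n$ myopic agents agree on one of $m$ choices by broadcasting selections instead of costs. We ask how much these selections disclose, and whether another protocol could disclose less. Costs are measured in units of the traded asset, and a cost is *exposed* if raising it can change the broadcast. For i.i.d. exponential costs and a vanishing trading unit, we prove that the number of costs `TACo` exposes is distributed as the number of uniform draws from $m$ values until one value appears $n$ times. For these costs and all $n,m\ge2$, no broadcast protocol that minimizes the total cost exposes fewer in expectation. For i.i.d. costs with any log-concave density, the expected exposure of `TACo` in the same limit is optimal up to an absolute constant factor, and up to a factor $1+o(1)$ as $m^{1/n}\to\infty$.

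## I. Introduction

Agents who must agree on a common plan often wish to keep their costs to themselves. An airline may accept an arrival sequence without wanting competitors to know what every other sequence would have cost it. Im, Fotiadis, Delahaye, Topcu, and Fridovich-Keil [1] designed `TACo` for such settings. Agents take turns naming a favorite choice, and each selection raises the payment that the agent owes the others if that choice wins.

The privacy argument in [1] is that agents broadcast only their selections. A selection is nevertheless informative, since an agent who switches between two choices shows the price at which it is indifferent. Some disclosure is also unavoidable if the group is to find its best choice. This raises a question: does `TACo` disclose more than it has to?

We study this question by counting exposed costs. A cost stays hidden if the same messages would have been sent had it been any higher. We compare `TACo` with every broadcast protocol that minimizes total cost, including protocols that ignore incentives, send real numbers, and are tailored to the cost distribution. Throughout, agents follow the prescribed rule, and costs are expressed in asset units.

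We make three contributions. (i) On every instance, we determine what `TACo` discloses, up to an error proportional to the trading unit. For cost domains unbounded above, it leaves each choice the largest possible total margin of concealment, up to an error of the same kind. (ii) For i.i.d. exponential costs and a vanishing trading unit, we show that its exposures follow the generalized birthday process and that their expected number is exactly optimal. The expected fraction of its costs that an agent exposes equals its expected final cost, when mean costs are one. (iii) In the same limit, we prove constant-factor and asymptotic optimality for all i.i.d. log-concave costs. For exponential costs we also bound the leaked Shannon information, with a logarithmic gap.

## II. Related Work

Im et al. [1] prove that `TACo` terminates and evaluate its efficiency and fairness numerically. A later framework adds regulatory oversight and relies on the non-disclosure of asset valuations [2]. We know of no earlier quantitative analysis of what the auction discloses.

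Privacy without cryptography has been studied for communication protocols [3], sealed-bid auctions [4], and general choice rules [5], and also on average [6]. The notion closest to ours is the unconditional winner privacy of Milgrom and Segal [7], under which a winner reveals only a one-sided bound on a scalar value. We apply this idea to each entry of a cost matrix. Nisan and Segal [8] show that a protocol that finds an efficient outcome must also find supporting prices. Our lower bounds adapt their rectangle argument.

The order $m^{1-1/n}$ in our results is familiar from two related problems. For fixed $n$, Fagin's algorithm finds the best item in $n$ independent lists with $O(m^{1-1/n})$ accesses [9]. The threshold algorithm is instance optimal within a class of sorted- and random-access algorithms, up to a factor depending on $n$ [10]. Set disjointness under product distributions takes $\tilde\Theta(m^{1-1/n}+n)$ bits [11]. These results count accesses or bits, up to multiplicative factors. For exposure under exponential costs, we obtain the exact optimum for all $n$ and $m$, against arbitrary messages.

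Three further ingredients are borrowed. The generalized birthday problem was analyzed by Klamkin and Newman [12]. Lemma 2 below is the compensator identity of survival analysis [13]. The harmonic sum in Lemma 4 comes from the cup-emptying argument of Dietz and Sleator [14].

## III. Disclosure Under Broadcast Communication

There are $n\ge2$ agents and $m\ge2$ choices. Agent $i$ has intrinsic cost $\mathcal C_{ij}$ for choice $j$ and a fixed valuation $b_i>0$ per unit of the traded asset. Define
$$
c_{ij}=\mathcal C_{ij}/b_i,\qquad S_j=\sum_{i}c_{ij},\qquad s=\min_j S_j .
$$
When the valuations are equal, minimizing $S_j$ is the utilitarian objective of [1]. The costs $c_{ij}$ range over an open interval $D$.

**Definition 1 (Broadcast protocol).** A protocol produces a finite sequence of public messages, called the *transcript*. Each message is a function of the speaker's row of $c$ and the earlier messages. The earlier messages determine who speaks next, whether to stop, and the output $j^\star$. The protocol is *$\delta$-optimal* if $S_{j^\star}\le s+\delta$ for every $c\in D^{n\times m}$.

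Induction on the messages gives the *rectangle property*: the cost matrices that produce a given transcript form a product $R_1\times\dots\times R_n$ of sets of rows. Our lower bounds extend to public randomness by conditioning on it. We assume Borel message rules, so the events below are analytic or coanalytic and hence Lebesgue measurable.

**Definition 2 (Exposure and floor).** Fix all entries of $c$ except $c_{ij}$. The entry is *hidden* if replacing it by any larger value in $D$ leaves the transcript unchanged, and *exposed* otherwise. Its *threshold* $\theta_{ij}$ is the infimum of the values at which it would be hidden, or $\sup D$ if there are none. Its *floor* is
$$
z_{ij}=\min(c_{ij},\theta_{ij}).
$$
We write $Z_j=\sum_i z_{ij}$. The number of exposed entries is $N_i$ in row $i$ and $N$ in total.

The threshold depends only on the other entries. An entry is exposed below its threshold and hidden above it. An observer cannot distinguish a hidden cost from any other value above its floor, even knowing all other costs. Thus $c_{ij}-z_{ij}$ is the entry's *margin of concealment*.

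## IV. Trading Auction for Consensus

### A. Auction mechanism

The auction maintains an offer matrix $\mathcal O$ and a pay matrix $\mathcal P$, both initially zero, and a trading unit $d$, initially $d_0$. We work with the *transfers* and *net costs*
$$
t_{ij}=\mathcal O_{ij}-\mathcal P_{ij},\qquad g_{ij}=c_{ij}-t_{ij}.
$$
The profit in [1] is $\mathcal J_{ij}=-b_ig_{ij}$. The rules are as follows.

1. **Selection.** Agents play in cyclic order. Agent $i$ selects a choice $j$ minimizing $g_{ij}$, with ties going to the lowest index.
2. **Update.** The entry $\mathcal P_{ij}$ grows by $nd$, and every entry in column $j$ of $\mathcal O$ grows by $d$.
3. **Cycle test.** Suppose that the transfers and the playing agent repeat under the current unit. Each agent then announces whether its profits on the choices selected in this cycle differ by less than $\varepsilon$. The unit is multiplied by $\gamma\in(0,1)$.
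4. **Settlement.** Once all agents pass a test, the output $j^\star$ is a most frequent choice among the last $n$ selections. Agent $i$ bears the *final cost* $f_i=g_{ij^\star}$.

### B. Basic properties

We use two facts from [1]. The auction terminates [1, Theorem 3]. Within a cycle, all agents select each choice equally often [1, Lemma 3]. Consequently, every agent has selected $j^\star$, as well as every choice involved in a cycle test.

Let $T_i$ be the set of choices that agent $i$ has selected so far. Our errors are measured by
$$
h=nd_0,\qquad \eta=(2+\ln m)\,nd_0 .
$$

**Example 1 (Floors in a small auction).** The running example of [1] has $d_0=1$ and cost rows $(12.5,\,5)$ and $(35/6,\,7.5)$. The selections are $2,1,2,2$, after which the state repeats. With $D=(0,\infty)$, only $c_{11}$ is hidden, and its floor is $7$. Hence $Z_1\approx12.83$ and $Z_2=s=12.5$. The two sums of floors nearly agree, although $S_1\approx18.33$.

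## V. Disclosure Analysis of `TACo`

The analysis has two steps. We first show that any accurate protocol must push the floors of each losing choice up to a total of about $s$. We then show that `TACo` pushes them almost no further. Its floors follow the transfers, and the transfers on every choice sum to zero. All proofs appear in the Appendix.

### A. What every protocol must disclose

A protocol can reject a choice only after ruling out that its total cost is small.

**Lemma 1 (Lower bound on floors).** *Every $\delta$-optimal protocol satisfies $Z_j\ge s-\delta$ for all $j\ne j^\star$. If $D$ is unbounded above, this also holds for $j=j^\star$.*

For random costs, floors determine the probability of exposure.

**Lemma 2 (Floors and exposure).** *Let $c_{ij}$ be independent of the other entries and have a continuous distribution function $F$. Put $H=-\ln(1-F)$. In every protocol,*
$$
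\Pr(c_{ij}\text{ is exposed})=\mathbb E\,H(z_{ij}).
$$

### B. What `TACo` discloses

The first property extends the row-sum bound of [1, Lemma 1] to a shrinking trading unit.

**Lemma 3 (Balance of transfers).** *At every step, $\sum_i t_{ij}=0$ for all $j$, the row sums of $\mathcal P$ differ by at most $h$, and $|\sum_j t_{ij}|\le h$ for all $i$.*

**Definition 3 (Level).** Once agent $i$ has played, its *level* $\ell_i$ is $h$ plus the largest net cost at which it has made a selection. Each such cost is evaluated just before the update.

The choices an agent has selected all remain close to its level.

**Lemma 4 (Net costs track the level).** *A level rises by at most $h$ per step. At all times after the first turn of agent $i$,*
$$
g_{ij}\ge\ell_i-\eta\quad\text{for all }j,\qquad g_{ij}\le\ell_i\quad\text{for }j\in T_i. \tag{1}
$$

This control extends to the floors of choices that the agent never selects.

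**Lemma 5 (Floors of `TACo`).** *Consider `TACo`, possibly stopped early by a rule that depends only on the transcript so far. If $j\notin T_i$, then $c_{ij}$ is hidden. If $D$ is unbounded above, the converse holds, and every agent who has played satisfies*
$$
\ell_i-\eta\le z_{ij}-t_{ij}\le\ell_i\quad\text{for all }j. \tag{2}
$$

Summing (2) over the agents cancels the transfers and gives the first main result.

**Theorem 1 (Optimal floors on every instance).** *Let $D$ be unbounded above. For all $d_0,\gamma,\varepsilon$, `TACo` is $n\eta$-optimal. On every instance, for all $i$ and $j$,*
$$
|z_{ij}-t_{ij}-f_i|\le\eta,\qquad Z_j\le s+n\eta .
$$
*Hence, on any instance and choice, the total margin $\sum_i(c_{ij}-z_{ij})$ of a $\delta$-optimal protocol exceeds that of `TACo` by at most $\delta+n\eta$.*

**Remark 1 (The disclosure is real).** If agent $i$ has selected both $j$ and $l$, then (1) shows that the public number $t_{ij}-t_{il}$ equals $c_{ij}-c_{il}$ to within $\eta$. The privacy claim of [1] therefore cannot be read as saying that an observer learns nothing about costs.

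## VI. Privacy Under Random Costs

### A. Exponential costs

For exponential costs the function $H$ is linear, so the balance of transfers becomes a statement about exposure. Balance along a row gives the following identity.

**Theorem 2 (Exposure equals cost).** *Let $D=(0,\infty)$. Suppose that $\mathcal C_{i1},\dots,\mathcal C_{im}$ are independent exponentials of mean one, and are independent of the other agents' costs, which may have any distribution. Then `TACo` satisfies*
$$
\left|\frac{\mathbb E N_i}{m}-\mathbb E\big[-\mathcal J_{ij^\star}\big]\right|\le b_i\eta .
$$

Thus an agent loses privacy in proportion to what the agreement costs it, transfers included.

Balance along a column leads to the birthday problem. The *birthday sequence* consists of independent uniform draws from $[m]=\{1,\dots,m\}$, stopped when some value has appeared $n$ times. Let $B(n,m)$ be its expected length. Call a selection *new* if the agent has not selected that choice before. List the choices named in new selections, in order of time, as $j_1,\dots,j_N$.

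**Theorem 3 (Birthday law and exact optimality).** *Let $D=(0,\infty)$, and let the $c_{ij}$ be independent exponentials of mean one. For all $n,m\ge2$:*

*(a) Every $\delta$-optimal protocol has $\mathbb EN\ge B(n,m)-m\delta$.*

*(b) `TACo` has $|\mathbb EN-B(n,m)|\le mn\eta$.*

*(c) The sequence $(j_1,\dots,j_N)$ of `TACo` is within total variation distance $2n^2m^2\eta$ of the birthday sequence.*

Part (c) reflects a cancellation. A choice with many supporters is heavily subsidized, but few agents remain to be won over. As $d_0\to0$ these effects offset exactly, and every choice is equally likely to gain the next supporter.

For fixed $n$ and $m\to\infty$, it is known [12] that
$$
B(n,m)\sim (n!)^{1/n}\,\Gamma(1+1/n)\,m^{1-1/n}.
$$
As a numerical illustration, two agents with $365$ choices expose on average $B(2,365)\approx24.6$ of their $730$ costs in the limit $d_0\to0$.

### B. Log-concave costs

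The auction does not use the cost distribution, and its optimality persists approximately over a large class. The class includes uniform and Gaussian costs.

**Theorem 4 (Optimality for log-concave costs).** *There is a bounded function $\rho$, with $\rho(\mu)\to1$ as $\mu\to\infty$, such that the following holds for all $n,m\ge2$. Let the $c_{ij}$ be i.i.d. with any log-concave density and distribution function $F$. Let $D$ be any open interval of probability one, and put*
$$
\Lambda_\delta=n(m-1)\,\mathbb E\,F\big((s-\delta)/n\big).
$$
*Then every $\delta$-optimal protocol has $\mathbb EN\ge\Lambda_\delta$, whereas `TACo` has*
$$
\limsup_{d_0\to0}\ \mathbb EN\le\rho(m^{1/n})\,\Lambda_0 .
$$

Since $\Lambda_\delta\to\Lambda_0$ as $\delta\to0$, the comparison covers both exact protocols and protocols with vanishing error.

### C. Shannon information

Exposure counts the costs that are compromised, but not the precision with which they become known. Mutual information accounts for both. Let $I$ denote the mutual information, in nats, between $c$ and the transcript.

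**Theorem 5 (Information leakage).** *Under the assumptions of Theorem 3, every $\delta$-optimal protocol has*
$$
I\ge(1-1/m)\big(B(n,m)-m\delta\big).
$$
*If $d_0\le(nm)^{-2}$ and $\eta\max_i b_i<\varepsilon$, then `TACo` has $I\le K\,B(n,m)\ln(1/d_0)$ for an absolute constant $K$.*

## VII. Conclusion

`TACo` reveals an agent's cost differences among the choices it selects, and only lower bounds for its other choices. Because the transfers balance, the auction presses each choice just far enough to reject it. With i.i.d. exponential costs and a vanishing trading unit, its expected exposure is the birthday number $B(n,m)$, and no exact broadcast protocol does better.

The analysis does not cover strategic deviations, private channels, or cryptography. It also leaves open whether the logarithmic gap in Theorem 5 can be closed.

## Appendix: Proofs of Main Results

**Proof of Lemma 1.** Fix $j\ne j^\star$. For each $i$, pick $x_i\in(z_{ij},c_{ij}]$ if $z_{ij}<c_{ij}$, and put $x_i=c_{ij}$ otherwise. Replacing $c_{ij}$ by $x_i$ for a single agent preserves the transcript. By the rectangle property, so does making all $n$ replacements at once. The output is $\delta$-optimal on the new instance, so
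$$
s\le S_{j^\star}\le\sum_i x_i+\delta .
$$
Letting $x_i\to z_{ij}$ proves the first claim.

If $D$ is unbounded above, raising any $c_{ij^\star}$ far enough must change the output. All these entries are therefore exposed, and $Z_{j^\star}=S_{j^\star}\ge s$. ∎

**Proof of Lemma 2.** Condition on the other entries, which fixes $\theta=\theta_{ij}$. The probability of exposure is $F(\theta)$. Since $H(c_{ij})$ is exponential with mean one,
$$
\mathbb E\,H(z_{ij})=\mathbb E\min\big(H(c_{ij}),H(\theta)\big)=1-e^{-H(\theta)}=F(\theta).\qquad ∎
$$

**Proof of Lemma 3.** The update rule gives $\mathcal O_{ij}=\frac1n\sum_a\mathcal P_{aj}$, so the columns of $t$ sum to zero. The payments pledged by any two agents alternate in time and form a nonincreasing sequence bounded by $h$. Their totals thus differ by at most $h$. Finally, $\sum_jt_{ij}$ is the average row sum of $\mathcal P$ minus its $i$-th row sum. ∎

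**Proof of Lemma 4.** The entry $g_{ij}$ increases only when agent $i$ selects $j$, and then by at most $h$. Just before such a selection it is at most $\ell_i-h$, which proves the upper bound in (1). Likewise, the minimum of row $i$ rises by at most $h$ between consecutive turns of agent $i$. Hence so does the level.

For the lower bound, fix the current value of $\ell_i$ and follow the quantities $x_j=(\ell_i-h-g_{ij})/h$ through time. Start just before the turn at which this level was set, when all $x_j\le0$. Split the steps from then until now into blocks, each beginning with a turn of agent $i$. The last block may be incomplete.

In a block that begins with unit $d$, a largest coordinate of $x$ is lowered by $d/d_0\le1$. The offers then add a total of at most $d/d_0$ to the coordinates.

Let $M_r$ be the mean of the $r$ largest coordinates. We claim that after every block
$$
M_r\le\sum_{q=r}^{m-1}\frac1q\qquad(1\le r\le m).
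$$
This holds at the start. Consider a block and a set of $r$ coordinates. If the set contains the lowered coordinate, its mean does not increase. Otherwise $r<m$, its mean was at most $M_{r+1}$ before the block, and it rises by at most $1/r$. The claim follows by induction.

In particular $x_j\le1+\ln m$, which is $g_{ij}\ge\ell_i-\eta$. ∎

**Proof of Lemma 5.** Let $j\notin T_i$. Raising $c_{ij}$ changes no selection, and no cycle test involves $j$. The entry is therefore hidden.

Now let $D$ be unbounded above. If $j\in T_i$, a sufficiently large $c_{ij}$ is incompatible with the step at which $i$ selected $j$. The entry is exposed, so $z_{ij}-t_{ij}=g_{ij}$, and (2) follows from (1).

It remains to prove (2) for $j\notin T_i$. In this case $t_{ij}$ is nonnegative and nondecreasing in time. Also $\ell_i\ge\min_l c_{il}$, because all offers before the first turn of agent $i$ are at most $h$. Hence every $x>t_{ij}+\ell_i$ lies in $D$. With $c_{ij}$ replaced by such an $x$, choice $j$ has net cost above $\ell_i$ at every turn of agent $i$, so the transcript is unchanged. Thus $z_{ij}\le t_{ij}+\ell_i$.

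Conversely, replace $c_{ij}$ by any $x>z_{ij}$. The transcript is unchanged, and so are $t$ and $\ell_i$. Applying (1) to the new instance gives $x-t_{ij}\ge\ell_i-\eta$. Let $x\to z_{ij}$. ∎

**Proof of Theorem 1.** Every agent has selected $j^\star$, so $f_i=z_{ij^\star}-t_{ij^\star}$ and $Z_{j^\star}=S_{j^\star}$. The bound $|z_{ij}-t_{ij}-f_i|\le\eta$ follows from (2). Summing (2) over $i$ and using Lemma 3 gives
$$
|Z_j-Z_l|\le n\eta\quad\text{for all }j,l. \tag{3}
$$
For an optimal choice $l$ we have $Z_l\le S_l=s$, so $Z_j\le s+n\eta$ for all $j$. Taking $j=j^\star$ proves $n\eta$-optimality. The comparison of margins follows from Lemma 1. ∎

**Proof of Theorem 2.** Here $H(z)=b_iz$, so Lemma 2 gives $\mathbb EN_i=b_i\,\mathbb E\sum_jz_{ij}$. The quantity $z_{ij}-t_{ij}-f_i$ vanishes at $j^\star$ and is at most $\eta$ in absolute value elsewhere. By Lemma 3,
$$
\Big|\sum_jz_{ij}-mf_i\Big|\le(m-1)\eta+h\le m\eta .
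$$
Take expectations and use $b_if_i=-\mathcal J_{ij^\star}$. ∎

**Proof of Theorem 3.** Consider $m$ independent Poisson processes of rate one. The first time that one of them has $n$ points is distributed as $s$. The labels of the points up to that time form the birthday sequence. Wald's identity therefore gives $B(n,m)=m\,\mathbb Es$.

By Lemma 2, every protocol has $\mathbb EN=\mathbb E\sum_jZ_j$. Parts (a) and (b) now follow from Lemma 1 and Theorem 1.

For (c), note that (3) also holds when the auction is stopped early. Agents who have played satisfy (2). Agents who have not played have $z_{ij}=0$ and $0\le t_{ij}\le h$ for all $j$.

Let $z^{(r)}$ denote the floors of the auction stopped after its $r$-th new selection, or at termination if that comes first. Fix a word of length $r\ge0$ in which no choice occurs $n$ times. Let $W$ be the event that $(j_1,\dots,j_r)$ equals this word. On $W$ there is a further new selection, since all agents eventually select $j^\star$. We claim that
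$$
\Pr\big(W,\ \text{new selection }r+1\text{ is }j\text{ by agent }i\big)=\mathbb E\big[\mathbf 1_W\,(z^{(r+1)}_{ij}-z^{(r)}_{ij})\big]. \tag{4}
$$

Condition on all entries except $c_{ij}$, and let $\theta\le\theta'$ be its thresholds in the two stopped auctions. If $c_{ij}<\theta$, the pair $(i,j)$ is among the first $r$ new selections, and both floors equal $c_{ij}$. This range contributes nothing to either side. On $c_{ij}>\theta$, the shorter transcript is constant, and hence so is $\mathbf 1_W$. In this range, by Lemma 5, the pair $(i,j)$ is new selection $r+1$ exactly when $c_{ij}<\theta'$, up to a null set. Thus (4) follows from
$$
\Pr(\theta<c_{ij}<\theta')=e^{-\theta}-e^{-\theta'}=\mathbb E\big[(\min(c_{ij},\theta')-\theta)\,\mathbf 1\{c_{ij}>\theta\}\big].
$$

Summing (4) over $i$ gives
$$
\Pr(W,\ j_{r+1}=j)=\mathbb E\big[\mathbf 1_W(Z^{(r+1)}_j-Z^{(r)}_j)\big].
$$
By (3), the conditional probabilities $\Pr(j_{r+1}=j\mid W)$ differ from one another by at most $2n\eta$. The conditional law is therefore within total variation distance $mn\eta$ of uniform. Some choice occurs $n$ times within $nm$ terms. We can thus couple the two sequences up to that point with failure probability at most $n^2m^2\eta$.

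Finally, stop the auction when some choice $l$ has first been selected by all agents. Then $Z_l=S_l\ge s$, so (3) gives $Z_j\ge s-n\eta$ for all $j$. The full auction has $Z_j\le s+n\eta$. By Lemmas 2 and 5, the expected number of new selections after this stopping time is at most $2mn\eta\le n^2m^2\eta$. Adding the two errors proves (c). ∎

**Proof of Theorem 4.** For a log-concave density, both $F$ and $1-F$ are log-concave [15]. Hence $H$ is convex, and $H\ge F$. Lemmas 1 and 2 and Jensen's inequality give
$$
\mathbb EN\ge\mathbb E\sum_{j\ne j^\star}nH(Z_j/n)\ge\Lambda_\delta .
$$

For the upper bound, we show that no level rises much above $s/n$. Fix $\xi\in(0,1/4]$. Constants below depend only on $\xi$, and all estimates are uniform in $F$ and $n$.

*Step 1: One column.* Let $p\in(0,1/2]$. Define $x$ by $F(x)=p$, and put $\lambda=p/F'(x)$. Suppressing the column index, let $v_i=(x-c_i)/\lambda$. Then
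$$
\Pr(v_i\ge y)\le pe^{-y}\quad(y\in\mathbb R),\qquad \Pr(v_i\ge y)\ge p(1-2y)\quad(y\ge0). \tag{5}
$$
The first bound is the tangent inequality for $\ln F$ at $x$. The second holds because $F'/(1-F)$ is nondecreasing, so the density to the left of $x$ is at most $2F'(x)$.

In the following maxima, $A$ ranges over the subsets of $[n]\setminus\{i\}$ of size $r\le n-2$, including the empty set. For $L\ge0$, define
$$
\beta_i(L)=\max_A\frac{\sum_{a\in A}(v_a+L)}{n-r},\qquad \beta_i=\beta_i(0).
$$
These variables are nonnegative and independent of $v_i$. We claim that, for fixed $L$,
$$
\mathbb E\,e^{\beta_i(L)}\to1\quad\text{as }p\to0. \tag{6}
$$
By (5), $\mathbb E\,e^{3(v_a+L)/4}\le q:=4(pe^L)^{3/4}$. Fix $y_0>0$, put $w=e^{-3y_0/4}$, and let $p$ be small enough that $q\le1-w$. For $y\ge y_0$, Markov's inequality and a union bound give
$$
\Pr(\beta_i(L)>y)\le\sum_{r=1}^{n-2}\binom nr q^re^{-3(n-r)y/4}\le\frac{q}{1-w}\,e^{-3(y-y_0)/2}.
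$$
The last step compares the sum with the binomial expansion of $((1-w)+w)^n$, using $r\ge1$ and $n-r\ge2$. Integration yields $\mathbb E\,e^{\beta_i(L)}\le e^{y_0}(1+2q/(1-w))$. As $y_0$ is arbitrary, (6) follows. In particular, $\mathbb E\beta_i(L)\to0$ and $\mathbb E[e^{\beta_i};\beta_i>\xi]\to0$.

Now define
$$
X_i=\mathbf 1\{v_i+\beta_i\ge0\},\qquad Y_i=\frac n{n-1}(v_i)_+,\qquad
G_i=\max_A\left(\frac{(n-r)(v_i-\xi)+\sum_{a\in A}v_a}{n-r-1}\right)_+ .
$$
By (5) and (6), $\mathbb EX_i\le p\,\mathbb Ee^{\beta_i}=(1+o(1))p$. Since
$$
\frac{n-r}{n-r-1}=\frac n{n-1}+\frac{r}{(n-1)(n-r-1)}\le2,
$$
we have
$$
G_i\le2(v_i-\xi+\beta_i)_+,\qquad\text{and}\qquad G_i\le\frac n{n-1}(v_i-\xi)_++2\beta_i(L)\ \text{ if }v_i\le L .
$$
Use the second bound when $0<v_i\le L$ and the first otherwise. With (5), this gives
$$
\mathbb EG_i\le\frac n{n-1}\mathbb E(v_i-\xi)_++2p\Big(\mathbb E[e^{\beta_i};\beta_i>\xi]+\mathbb E\beta_i(L)+e^{-L}(L+1+\mathbb E\beta_i)\Big).
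$$
Also by (5), $\mathbb E(v_i)_+-\mathbb E(v_i-\xi)_+\ge\xi p/2$. Choose $L$ large and then $p_0\le1/2$ small. For all $p\le p_0$ we obtain
$$
\mathbb Ee^{\beta_i}\le 1+\xi/2,\qquad \mathbb EX_i\le(1+\xi/2)p,\qquad \mathbb EY_i-\mathbb EG_i\ge\xi p/4 .
$$

*Step 2: Concentration.* Each $V\in\{X_i,Y_i,G_i\}$ satisfies $\Pr(V>y)\le4pe^{-y/2}$ for $y\ge0$, and hence $\mathbb EV^k\le4p\,2^kk!$. Under this moment bound, Bernstein's inequality [16, Section 2.8] states that a sum of $m$ independent copies deviates from its mean by at least $y$ with probability at most $2\exp(-y^2/(64mp+4y))$.

Take $y=\xi mp/10$. For some $\kappa>0$ and all $p\le p_0$, the following event $\mathcal E(p)$ then has probability at least $1-6ne^{-\kappa mp}$:
$$
\sum_jX_{ij}\le(1+\xi)mp\quad\text{and}\quad\sum_jY_{ij}>\sum_jG_{i'j}\qquad\text{for all }i,i'.
$$

*Step 3: The auction on a fixed instance.* Suppose that $\mathcal E(p)$ holds, that $s/n<x-\xi\lambda$, and that the optimal choice is unique. We show that, for all sufficiently small $d_0$,
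$$
N_i\le|T_i|\le1+(1+\xi)mp\quad\text{for all }i. \tag{7}
$$

Consider the times at which all agents have played. Put $Q_{ij}=\mathcal P_{ij}-\min_a\mathcal P_{aj}$ and $\alpha_j=\frac1n\sum_iQ_{ij}$, so that $t_{ij}=\alpha_j-Q_{ij}$. Each column of $Q$ contains a zero. By Lemma 3, the row sums of $Q$ differ by at most $h$. By (1),
$$
\ell_i-\eta+\alpha_j-c_{ij}\le Q_{ij}\le(\ell_i+\alpha_j-c_{ij})_+,\qquad \sum_i\ell_i\le s+n\eta, \tag{8}
$$
where the last bound comes from summing (1) over an optimal column. Since $\alpha_j\ge Q_{ij}/n$, it follows that
$$
Q_{ij}\ge\frac n{n-1}(\ell_i-\eta-c_{ij})_+ . \tag{9}
$$

Call a time *good* if all levels are at most $x$. Suppose that $Q_{ij}>0$ at a good time. Let $A=\{a\ne i:Q_{aj}>0\}$, which has size $r\le n-2$. Summing the upper bounds on $Q$ in (8) over $A\cup\{i\}$ gives
$$
(n-r-1)\alpha_j\le\ell_i-c_{ij}+\lambda\sum_{a\in A}v_{aj}.
$$
Substituting into (8),
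$$
0<Q_{ij}\le\frac{(n-r)(\ell_i-c_{ij})+\lambda\sum_{a\in A}v_{aj}}{n-r-1}.
$$
Two conclusions hold at every good time. First, $Q_{ij}>0$ implies $X_{ij}=1$. Second, $\ell_i\le x-\xi\lambda$ implies $Q_{ij}\le\lambda G_{ij}$ for all $j$.

The end of the first round is good for small $d_0$. Indeed, $\ell_i\le\min_jc_{ij}+h$ at that time, and $\min_jc_{ij}<x$ because $\sum_jY_{ij}>0$.

Suppose that some later time is not good, and consider the time just before the first such time. By Lemma 4, some agent $i$ has $\ell_i>x-h$. By (8), some agent $i'$ has $\ell_{i'}\le s/n+\eta$, which is at most $x-\xi\lambda$ for small $d_0$. Using (9),
$$
h\ge\sum_jQ_{ij}-\sum_jQ_{i'j}\ge\lambda\Big(\sum_jY_{ij}-\sum_jG_{i'j}\Big)-2m(\eta+h).
$$
This is impossible for small $d_0$, since the difference in parentheses is positive and does not depend on $d_0$.

The final time is therefore good. If $j\in T_i$ and $Q_{ij}>0$, then $X_{ij}=1$. If $j\in T_i$ and $Q_{ij}=0$, then all agents have selected $j$. In that case (1) and (8) give $S_j\le s+n\eta$, so $j$ is the unique optimum for small $d_0$. This proves (7).

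*Step 4: Averaging.* Put $\mu=m^{1/n}$ and $u=F(s/n)$. By log-concavity, $u^n\ge\min_j\prod_iF(c_{ij})$. The variables $F(c_{ij})$ are independent and uniform, with $\mathbb E\,F(c_{ij})^{-3/4}=4$. Hence $\Pr(u\le y)\le m(4y^{3/4})^n$. At $y=\mu^{-4/3}/16$ this bound equals $2^{-n}\le1/4$, so
$$
\mathbb Eu\ge\tfrac3{64}\,\mu^{-4/3}\ge\tfrac3{64}\,m^{-2/3}. \tag{10}
$$
Since $N\le nm$, the ratio $\mathbb EN/\Lambda_0$ is at most $43\mu^{4/3}$. It remains to treat large $\mu$.

If some column has all $F(c_{ij})<p_0/2$, then $u<p_0/2$. Thus, when $\mu p_0\ge2$,
$$
\Pr(u\ge p_0/2)\le\exp\big(-(\mu p_0/2)^n\big)\le e^{-\mu p_0/2}.
$$

Consider the $O(\ln m)$ values $p_0(1+\xi)^{-k}$, $k=0,1,\dots$, that are at least $m^{-3/4}$. If $u<p_0/2$, let $p$ be the smallest of them with $u<(1-2\xi)p$. Then $s/n<x-\xi\lambda$ by (5), and
$$
p\le(1+\xi)\max\big(u/(1-2\xi),\,m^{-3/4}\big).
$$
The optimum is almost surely unique. So (7) applies whenever $u<p_0/2$ and the event of Step 2 holds at every value in this grid. Otherwise we use $N\le nm$. The reverse Fatou lemma gives
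$$
\limsup_{d_0\to0}\frac{\mathbb EN}{nm}\le\frac{(1+\xi)^2}{1-2\xi}\,\mathbb Eu+O(m^{-3/4})+e^{-\mu p_0/2}+O(n\ln m)\,e^{-\kappa m^{1/4}} .
$$

For $\mu\ge2$ we have $m\ge\mu^2$ and $n\le\log_2m$. By (10), the last three terms are therefore $o(\mathbb Eu)$ as $\mu\to\infty$, uniformly in $F$ and $n$. Since $\xi$ is arbitrary and $m/(m-1)\to1$, the theorem follows. ∎

**Proof of Theorem 5.** The transcript is a function of $c$. Hence $I$ is its entropy, and is infinite unless its law is discrete.

Fix a transcript of positive probability, with rectangle $R=R_1\times\dots\times R_n$ and output $j^\star$. For $j\ne j^\star$, let $a_{ij}$ be the infimum of $c_{ij}-c_{ij^\star}$ over $R_i$. Since the protocol is $\delta$-optimal on $R$, we have $\sum_ia_{ij}\ge-\delta$. Using $\Pr(c_{ij}\ge y)\le e^{-y}$ for all real $y$, we obtain
$$
\Pr(R\mid\text{column }j^\star)\le\prod_{j\ne j^\star}\prod_ie^{-c_{ij^\star}-a_{ij}}\le e^{-(m-1)(S_{j^\star}-\delta)} .
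$$
Thus $\mathbb E[\mathbf 1_R\,e^{(m-1)(S_{j^\star}-\delta)}]\le1$, and Jensen's inequality gives
$$
\ln\frac1{\Pr(R)}\ge(m-1)\,\mathbb E[s-\delta\mid R].
$$
Averaging over transcripts and using $m\,\mathbb Es=B(n,m)$ proves the lower bound.

For the upper bound, imagine traversing the first cycle a second time with the same unit. During that traversal the levels are constant, and every choice of the cycle lies in every $T_i$. By (1), the profits of agent $i$ on these choices differ by at most $b_i\eta<\varepsilon$. The auction therefore stops at its first cycle, and all transfers are integer multiples of $d_0$.

Almost surely, the transcript can then be replayed from a list of the $N$ selected pairs $(i,j)$. The list records $\lfloor c_{ij}/d_0\rfloor$ for each pair and is ordered by the fractional parts of $c_{ij}/d_0$. It has a prefix-free encoding of length
$$
O\Big(\sum_i\sum_{j\in T_i}\ln\big(nm(2+c_{ij}/d_0)\big)\Big)=O\Big(N\ln(1/d_0)+\sum_{i,j}z_{ij}\Big),
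$$
because $c_{ij}=z_{ij}$ on the selected pairs. Entropy is at most the expected code length. Finally, Lemma 2 and Theorem 3 give
$$
\mathbb E\sum_{i,j}z_{ij}=\mathbb EN\le B(n,m)+mn\eta\le2B(n,m),
$$
since $mn\eta\le(2+\ln m)/m\le2\le B(n,m)$. ∎
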